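\documentclass{amsart}

\usepackage{natbib}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[colorlinks,linkcolor=blue,citecolor=red]{hyperref}
\usepackage[inline]{enumitem}

\DeclareMathOperator*{\argmax}{arg\,max}
\DeclareMathOperator{\Conv}{Conv}
\DeclareMathOperator{\dist}{dist}

\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[thm]{Example}
\theoremstyle{remark}
\newtheorem{remark}[thm]{Remark}

\title[The law of large numbers for possibility functions]{A short proof of the law of large numbers for possibility functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
When independent uncertain variables share a possibility function, the possibility function of their average tends to the indicator of the convex hull of the modes. This law of large numbers is the basis of the asymptotic theory of Houssineau, Chada and Delande. We prove it in two short steps. Points outside the hull are excluded by a single compact convex set built from the graph of the log-possibility function, and points inside are reached by giving the modes a small common translation. The argument needs only one derivative at the modes, where the original statement assumes two continuous derivatives near them, and it also gives convergence in credibility.
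\end{abstract}

\maketitle

\section{Formulation}
\label{sec:form}

A law of large numbers (LLN) identifies the values that remain plausible for an average as the number of terms grows. In probability theory plausibility is computed by integration, and the value that remains is the mean. In possibility theory it is computed by maximisation, and the answer is determined by the modes.

A \emph{possibility function} on $\mathbb{R}^d$ is a function $f : \mathbb{R}^d \to [0,1]$ with supremum $1$. An unknown quantity $\bm{x}$, called an \emph{uncertain variable}, is \emph{described} by $f$ if each event $\bm{x} \in A$ is given the credibility $\sup_{A} f$. Independence means that joint possibility functions are products. If $\bm{x}_1, \bm{x}_2, \dots$ are independent and each is described by $f$, their average $\bm{s}_n = n^{-1} \sum_{i=1}^n \bm{x}_i$ is therefore described by
\begin{equation}
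\label{eq:fn}
f_n(y) = \sup\bigg\{ \prod_{i=1}^n f(x_i) : x_1, \dots, x_n \in \mathbb{R}^d,\ \frac{1}{n} \sum_{i=1}^n x_i = y \bigg\}.
\end{equation}
The reader may take \eqref{eq:fn} as a definition.

\citet[Theorem~3.1]{HCD19} proved that $f_n$ converges point-wise to the indicator of the convex hull of $M = \argmax f$, provided that $f$ is continuous, vanishes at infinity and is twice continuously differentiable near each point of $M$. This theorem motivates their notion of expected value and enters their analysis of estimators and tests. A version of it also appears in \citet{HHCD25}. We have not examined the proof given there, and our comparisons refer to the earlier article.

\subsection{Proposed approach}
\label{sec:approach}

Our aim is a simpler proof of this LLN, in every dimension and with no added assumption on the shape of $f$, its tails or its set of modes. It rests on two observations.

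The first is that the constraint and the objective in \eqref{eq:fn} are coordinates of one average:
\begin{equation}
\label{eq:lift}
\frac{1}{n} \sum_{i=1}^n \big( x_i, \log f(x_i) \big) = \bigg( y,\ \frac{1}{n} \log \prod_{i=1}^n f(x_i) \bigg).
\end{equation}
If the product exceeds $\epsilon > 0$ then so does each factor. The point \eqref{eq:lift} then lies in the convex hull of a compact piece of the graph of $\log f$, which does not depend on $n$, while its last coordinate tends to $0$. A convex combination of points of the graph can have last coordinate $0$ only if it is a combination of modes.

The second is that every point of the convex hull of $M$ is within $O(1/n)$ of an average of $n$ modes. Translating all of them by the error makes the average exact. Since the gradient vanishes at a mode, each of the $n$ factors loses only $o(1/n)$.

\subsection{Earlier laws of large numbers}
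\label{sec:earlier}

The division into two cases, and the rounding of convex weights to integers, come from the proof of \citet{HCD19}. For a point outside the hull, that proof uses the metric projection onto the hull and cuts the space into a neighbourhood of the hull, a shell whose radius grows like $\sqrt{n}$, and an exterior region. It bounds $f$ on the last two regions, divides the configurations $(x_1,\dots,x_n)$ into two classes, and shows that those of one class have at least $n/(1+2\sqrt{n})$ points in the shell. The first observation above replaces all of these steps. For a point inside the hull, that proof rescales each mode by its own factor and expands $f$ to second order. The common translation needs neither these factors nor a Hessian.

Averages of the form \eqref{eq:fn} have a longer history in fuzzy arithmetic, where the product is one of many triangular norms; see \citet{F92} and \citet{T93} for fuzzy numbers, and \citet{HK96} and \citet{Te13} for more general settings. The closest precedent we know for the first observation is \citet[Theorem~4.2]{BU09}. For a function on the real line whose level sets are compact intervals, they fix a level, construct a majorant that is concave on the corresponding level set, and deduce convergence of level sets from a formula for averages of concave membership functions. Truncating and then convexifying is thus not a new idea. Here no majorant has to be constructed or studied, so that several modes and higher dimensions need no extra work.

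Averages of sets were applied to allocation problems by \citet{AH81}, and the relation between the optimisers of a function and those of its convexification is a classical topic of convex analysis \citep[see][]{HLV11}. None of these results is invoked below. The only fact we use beyond calculus is that the convex hull of a compact subset of a Euclidean space is compact, which the original proof also needs in order to project onto the hull.

\subsection{Structure and contributions}

The results are stated in Section~\ref{sec:limits} and proved in the appendix.
\begin{enumerate}[label=\arabic*), wide, nosep]
\item The main contribution is the proof of Theorem~\ref{thm:LLN}, which contains the LLN of \citet{HCD19} and weakens its smoothness assumption.
\item The same argument gives convergence in credibility (Proposition~\ref{prop:cred}), which is asserted without proof in Appendix~B of that article.
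\item For completeness, Theorem~\ref{thm:CLT} records a short proof of the accompanying central limit theorem (CLT). Its method is classical.
\end{enumerate}

\subsection{Notations}

Throughout, $M = \argmax f$ is the set of modes and $f_n$ is given by \eqref{eq:fn}. For a subset $S$ of a Euclidean space, $\bm{1}_S$ is its indicator, $\dist(\cdot, S)$ is the distance to it, and $\Conv(S)$ is the set of finite convex combinations of its points.

\section{Averages of uncertain variables}
\label{sec:limits}

\subsection{LLN}

We begin with the main result.

\begin{thm}
\label{thm:LLN}
Let $f$ be a possibility function on $\mathbb{R}^d$ such that
\begin{enumerate}[label=(\roman*), nosep]
\item \label{it:cont} $f$ is continuous,
\item \label{it:diff} $f$ is differentiable at each point of $M = \argmax f$ and
\item \label{it:van} $f(x) \to 0$ as $\|x\| \to \infty$.
\end{enumerate}
Then, for every $y \in \mathbb{R}^d$,
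$$
\lim_{n \to \infty} f_n(y) = \bm{1}_{\Conv(M)}(y).
$$
\end{thm}

The credibility of an event is a supremum of $f_n$, so its limit cannot be read off from point-wise convergence alone. The next result shows that the credibility of the event $\dist(\bm{s}_n, \Conv(M)) \geq \delta$ does tend to $0$.

\begin{prop}
\label{prop:cred}
Under Assumptions~\ref{it:cont} and \ref{it:van}, for every $\delta > 0$,
$$
\lim_{n \to \infty} \sup\big\{ f_n(y) : \dist(y, \Conv(M)) \geq \delta \big\} = 0.
$$
\end{prop}

The following examples explain why the proof uses a derivative, and why it keeps only a compact piece of the graph of $\log f$.

\begin{example}
\label{ex:kink}
Let $f(x) = \exp(-\dist(x, \{0,1\}))$ on $\mathbb{R}$. For even $n$, taking half of the points at each mode gives $f_n(1/2) = 1$. For odd $n$, points with average $1/2$ have a sum at distance $1/2$ from the integers. Hence $\sum_i \dist(x_i, \{0,1\}) \geq 1/2$ and $f_n(1/2) \leq e^{-1/2}$. The sequence $f_n(1/2)$ has no limit, so Assumption~\ref{it:diff} cannot be replaced by Lipschitz continuity.
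\end{example}

\begin{example}
\label{ex:tails}
The function $f(x) = 1/(1+x^2)$ satisfies the assumptions of Theorem~\ref{thm:LLN} with $M = \{0\}$. For any $y \in \mathbb{R}$, the configuration $(ny, 0, \dots, 0)$ turns \eqref{eq:lift} into $(y, -n^{-1}\log(1+n^2y^2))$, which tends to $(y,0)$. The closed convex hull of the whole graph of $\log f$ thus contains $\mathbb{R} \times \{0\}$ and does not locate the mode.
\end{example}

\subsection{CLT}

When $f$ is log-concave, the supremum in \eqref{eq:fn} is attained by taking all the points equal. This is well known in fuzzy arithmetic \citep[see the references in][]{BU09}, and quadratic limits of the kind below are familiar in $(\max,+)$ analysis \citep{AQV94}. It makes the Lagrange multipliers and bordered Hessian in the proof of \citet[Theorem~3.3]{HCD19} unnecessary.

\begin{thm}
\label{thm:CLT}
Let $\bm{x}_1, \bm{x}_2, \dots$ be independent uncertain variables on $\mathbb{R}$, each described by a possibility function $f$ such that
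\begin{enumerate}[label=(\roman*), nosep]
\item $f$ is log-concave and has a mode $\mu$ and
\item $f$ is twice differentiable at $\mu$.
\end{enumerate}
Then the possibility function $g_n$ of $n^{-1/2} \sum_{i=1}^n (\bm{x}_i - \mu)$ satisfies
$$
\lim_{n \to \infty} g_n(t) = \exp\big( f''(\mu)\, t^2/2 \big), \qquad t \in \mathbb{R}.
$$
\end{thm}

\begin{remark}
The limit is the normal possibility function with variance $-1/f''(\mu)$ if $f''(\mu) \neq 0$, and the constant $1$ otherwise. The original statement assumes strict log-concavity, under which there is at most one mode. The existence of a mode must still be assumed: $x \mapsto \exp(-e^x)$ is a smooth, strictly log-concave possibility function without one.
\end{remark}

\section{Conclusion}

The two halves of the LLN for possibility functions have separate causes. Compactness of the level sets confines the average to the convex hull of the modes, however slowly the tails decay. The vanishing of the gradient at the modes makes every point of that hull fully credible in the limit. Second derivatives are needed only at the scale of the CLT.

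\appendix

\section{Proofs for Section~\ref{sec:limits}}
\label{sec:proofs}

Recall that the convex hull of a compact set $K \subseteq \mathbb{R}^m$ is compact. Indeed, by Carath\'eodory's theorem \citep[Theorem~17.1]{R70} each of its points is a convex combination of $m+1$ points of $K$, so it is a continuous image of the product of $K^{m+1}$ with a simplex.

\begin{proof}[Proof of Theorem~\ref{thm:LLN}]
By \ref{it:cont} and \ref{it:van}, the set $\{f \geq \epsilon\}$ is compact for every $\epsilon > 0$. In particular, $f$ attains its supremum and $M = \{f = 1\}$.

\begin{description}[wide]
\item[Case $y \notin \Conv(M)$]
Suppose that $f_n(y) > \epsilon$ for some $\epsilon > 0$ and infinitely many $n$. The set
$$
G = \Conv\big\{ (x, \log f(x)) : f(x) \geq \epsilon \big\} \subseteq \mathbb{R}^{d+1}
$$
is the convex hull of a compact set, hence compact. For each such $n$, choose $x_1, \dots, x_n$ with average $y$ and $\prod_i f(x_i) > \epsilon$. Since $f \leq 1$, every $f(x_i)$ exceeds $\epsilon$, and averaging the points $(x_i, \log f(x_i))$ gives
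$$
(y, u_n) \in G \qquad \text{with} \qquad n^{-1} \log \epsilon < u_n \leq 0.
$$
As $G$ is closed, $(y,0) \in G$. Thus $(y,0)$ is a convex combination, with positive weights, of points $(a_j, \log f(a_j))$. Since $\log f \leq 0$, every $\log f(a_j)$ is $0$, and so $y \in \Conv(M)$. This contradiction shows that $f_n(y) \to 0$.

\item[Case $y \in \Conv(M)$]
Write $y = \sum_{j=1}^p c_j a_j$ as a convex combination of modes. Let $n_j = \lfloor n c_j \rfloor$ for $j < p$ and $n_p = n - \sum_{j<p} n_j$. These non-negative integers have sum $n$ and satisfy $|n c_j - n_j| < p$, so
$$
h_n = y - \frac{1}{n} \sum_{j=1}^p n_j a_j = O(1/n).
$$
Taking $n_j$ copies of $a_j + h_n$ for each $j$ gives $n$ points with average $y$. By \ref{it:diff}, the gradient of $f$ exists and vanishes at the maximiser $a_j$, so $f(a_j + h_n) = 1 - o(1/n)$. Therefore
\[
1 \geq f_n(y) \geq \min_{1 \leq j \leq p} f(a_j + h_n)^n = \big( 1 - o(1/n) \big)^n \longrightarrow 1. \qedhere
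\]
\end{description}
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:cred}]
If the claim fails, there are $\epsilon > 0$ and, for infinitely many $n$, points $y_n$ with $\dist(y_n, \Conv(M)) \geq \delta$ and $f_n(y_n) > \epsilon$. The argument of the first case above, which does not use \ref{it:diff}, gives $(y_n, u_n) \in G$ with $u_n \to 0$. By compactness, a subsequence converges to some $(y,0) \in G$, and then $y \in \Conv(M)$ as before. This contradicts $\dist(y_n, \Conv(M)) \geq \delta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:CLT}]
If $x_1, \dots, x_n$ have average $y$, log-concavity gives $\prod_i f(x_i) \leq f(y)^n$, with equality when all the $x_i$ equal $y$. Hence $f_n = f^n$. The variable under consideration equals $t$ exactly when $\bm{s}_n = \mu + t/\sqrt{n}$. Since $f(\mu) = 1$ and $f'(\mu) = 0$, Taylor's formula with Peano's remainder gives
\[
g_n(t) = f\Big( \mu + \frac{t}{\sqrt{n}} \Big)^n = \Big( 1 + \frac{f''(\mu)\, t^2}{2n} + o(1/n) \Big)^n \longrightarrow \exp\big( f''(\mu)\, t^2/2 \big). \qedhere
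\]
\end{proof}

\end{document}
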